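\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SM}{\mathtt{SM}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{The Optimal Regret Bound for the\\ Sequential Minimax Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
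\maketitle

\begin{abstract}
The sequential minimax dimension $\SM_\gamma$ of Raman, Subedi, and Tewari characterizes online learnability for every bounded loss. We determine the best regret bound that it can give. For losses in $[0,1]$, the minimax expected regret over $T$ rounds is at most a universal constant times
\[
\int_0^1\min\Big\{T,\sqrt{T\,\SM_\gamma/\gamma}\Big\}\,d\gamma .
\]
Conversely, for every finite profile $\gamma\mapsto\SM_\gamma$, a single problem with that profile attains this bound at all horizons, up to a universal constant. Neither direction loses a logarithmic factor. When $\SM_\gamma\asymp\gamma^{-p}$, the previous bound $\tilde O(T^{(p+1)/(p+2)})$ improves to the optimal rates $\sqrt T$ for $p<1$, $\sqrt T\ln T$ for $p=1$, and $T^{p/(p+1)}$ for $p>1$. When the dimension is at most $d$ at all scales, we get regret $O(\sqrt{dT})$, which extends the recent optimal bound for multiclass classification to arbitrary bounded losses.
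\end{abstract}

\section{Introduction}
Supervised online learning is a game of $T$ rounds between a learner and an adversary. On round $t$, the learner sees an instance $x_t\in\Xcal$ and draws a prediction $z_t\in\Zcal$ from a distribution of its choice. It then sees a label $y_t\in\Ycal$ and pays $\ell(y_t,z_t)\in[0,1]$. Its regret is the amount by which its expected total loss exceeds the total loss of the best member of a class $\Hcal\subseteq\Zcal^\Xcal$. Let $\Reg(T)$ be the minimax value of this regret.

\citet{rst23} introduced the sequential minimax dimension (SMdim) and proved that a problem $(\Xcal,\Ycal,\Zcal,\Hcal,\ell)$ is learnable exactly when $\SM_\gamma(\Hcal)$ is finite at every scale $\gamma>0$. Their main theorem gives
\begin{equation}\label{eq:old}
\Reg(T)\le\inf_{\gamma>0}\Big\{\gamma T+\SM_\gamma(\Hcal)+4\sqrt{\SM_\gamma(\Hcal)\,T\ln T}\Big\}.
\end{equation}
Better bounds are known for particular losses. In classification, the logarithm can be removed \citep{alon21,ab26}. In regression with the absolute loss, chaining replaces the single scale in \eqref{eq:old} by a Dudley integral and gains a power of $T$ \citep{rakhlin15,block21}. To our knowledge, the order of \eqref{eq:old} has not been improved for general losses. This raises the following question.
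\begin{center}
Given the SMdim of a problem at every scale, how large can its minimax regret be?
\end{center}
We answer this question up to a universal constant. Our contributions are as follows.
\begin{itemize}
\item[(i)] We construct a learner for an arbitrary problem whose regret is at most a constant times $\int_0^1\min\{T,\sqrt{T\,\SM_\gamma(\Hcal)/\gamma}\}\,d\gamma$. This always removes the logarithm from \eqref{eq:old}, and it gains a power of $T$ whenever the dimension grows like a positive power of $1/\gamma$.
\item[(ii)] We show that this bound is attained for every finite profile $\gamma\mapsto\SM_\gamma$. In particular, the Dudley integral, which lacks the factor $1/\gamma$ under the root, is \emph{not} an upper bound for general losses.
\item[(iii)] We prove a small-loss version of the upper bound. If the dimension is at most $d$ at all scales, it gives regret $O(\sqrt{dL}+d)$ against hypotheses whose total loss is at most a given $L$. This covers multiclass classification, list classification, and set-valued feedback.
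\end{itemize}

The upper bound has two ingredients. The first is a family of experts that run the Standard Optimal Algorithm at many scales on one version space, and update it at random times with probabilities that depend on the observed losses. The second is a hierarchy of exponential weights algorithms that chains these experts, although their losses approximate those of a hypothesis from one side only. The lower bound places an independent estimation problem at each scale.

\subsection{Related Works}
\citet{littlestone88} introduced the Standard Optimal Algorithm, and \citet{bps09} turned it into an agnostic learner by using its possible update times as experts. \citet{daniely15} extended this to finite label spaces. \citet{hanneke23} handled infinite label spaces by asking only that some expert be not much worse than the best hypothesis. Such reductions were then used for list classification \citep{moran23}, set-valued feedback \citep{rst24}, and general losses \citep{rst23}. They all use a single cover, whose size grows with $T$.

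\citet{alon21} obtained the optimal regret $O(\sqrt{dT})$ for binary classes of Littlestone dimension $d$. They chain \emph{fractional} covers, which come from updating on a random sample of rounds. \citet{block21} developed fractional covers for real-valued classes, and \citet{shao26} recently obtained sharp covers by finite families. These results approximate a hypothesis from both sides. For general losses this need not be possible, since the loss class of a learnable problem can have infinite Littlestone dimension \citep{hanneke23}. For binary classes, the optimal small-loss bound is due to \citet{filmus23}.

The closest work to ours is that of \citet{ab26}, who prove the bound $O(\sqrt{dT})$ for multiclass classification with any label space. They build one-sided fractional covers and chain them in the dual game. To do so, they observe that an expert cannot often beat the comparator without itself having a large advantage over the learner. Both ideas appear in our proof. Their setting has one dimension for all scales and a $0$-$1$ loss. What is new here is the coupling of different scales through a loss-dependent prior, an explicit aggregation rule in place of minimax duality, and the form and optimality of the resulting bound.

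We also borrow from other work. Standard Optimal Algorithms at several scales were combined in the realizable setting by \citet{daskalakis22} and \citet{rst24}. Chaining was used algorithmically by \citet{gaillard15}, and through trees of exponential weights by \citet{cesa17}. Quadratic surrogates with a range of learning rates are used in MetaGrad \citep{vanerven16}. Finally, \citet{bilodeau20} found a related picture for the logarithmic loss, where $T^{p/(p+1)}$ is the best bound in terms of sequential entropy but is not the rate of every class.

\section{Preliminaries}
\subsection{Notation}
A \emph{problem} is a tuple $(\Xcal,\Ycal,\Zcal,\Hcal,\ell)$, where $\Zcal$ is a measurable space, $\Hcal\subseteq\Zcal^\Xcal$ is nonempty, and $\ell:\Ycal\times\Zcal\to[0,1]$ is measurable in its second argument. A loss bounded by $c$ is handled by passing to $\ell/c$. We write $\Pi(\Zcal)$ for the set of probability measures on $\Zcal$ and put $\ell(y,\mu):=\E_{z\sim\mu}[\ell(y,z)]$, which is affine in $\mu$. Also, $[N]:=\{1,\dots,N\}$, $(a)_+:=\max\{a,0\}$, and $\KL(Q\|P)$ is the relative entropy in nats.

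\subsection{Supervised Online Learning}
A learner $\Acal$ is a map from the past examples and the current instance $x_t$ to a measure $\mu_t\in\Pi(\Zcal)$. It may depend on $T$. The minimax expected regret is
\[
\Reg(T):=\inf_{\Acal}\ \sup_{(x_1,y_1),\dots,(x_T,y_T)}\left(\sum_{t=1}^T\ell(y_t,\mu_t)-\inf_{h\in\Hcal}\sum_{t=1}^T\ell(y_t,h(x_t))\right).
\]
We assume no compactness and use no minimax theorem.

\subsection{Combinatorial dimensions}
\begin{definition}[Sequential minimax dimension \citep{rst23}]\label{def:sm}
Let $\gamma>0$. A class $V\subseteq\Zcal^\Xcal$ $\gamma$-shatters a tree of depth $d$ if there are maps $\Tcal_t:\Pi(\Zcal)^{t-1}\to\Xcal$ and $f_t:\Pi(\Zcal)^t\to\Ycal$, $t\in[d]$, such that every path $(\mu_1,\dots,\mu_d)\in\Pi(\Zcal)^d$ has a witness $h\in V$ with
\[
\ell\big(f_t(\mu_{\le t}),h(\Tcal_t(\mu_{<t}))\big)\le\ell\big(f_t(\mu_{\le t}),\mu_t\big)-\gamma\qquad\text{for all }t\in[d].
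\]
The supremum of such depths is $\SM_\gamma(V)$. We set $\SM_\gamma(\emptyset)=-1$.
\end{definition}

The dimension is monotone in $V$ and non-increasing in $\gamma$. We call $D(\gamma):=\SM_\gamma(\Hcal)$ the \emph{profile} of the problem. It vanishes for $\gamma>1$. By a \emph{finite profile} we mean any non-increasing function $D:(0,\infty)\to\{0,1,2,\dots\}$ that vanishes for $\gamma>1$.

Our learner uses the SMdim only through the next lemma. It is the step behind the Minimax Randomized Standard Optimal Algorithm of \citet{rst23}, with the threshold set by the learner's own loss. This choice makes it unnecessary to guess the loss of the comparator.

\begin{lemma}[One-step Reduction]\label{lem:step}
Let $0\le\SM_\gamma(V)<\infty$ and $x\in\Xcal$. There is a measure $\mu=\mu_\gamma(V,x)$ such that, for every $y\in\Ycal$,
\[
\SM_\gamma\big(\{h\in V:\ell(y,h(x))\le\ell(y,\mu)-\gamma\}\big)\le\SM_\gamma(V)-1 .
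\]
\end{lemma}
\begin{proof}
Let $d=\SM_\gamma(V)$. If the claim fails, every $\mu$ has a label $y_\mu$ for which the displayed subclass is nonempty and $\gamma$-shatters a tree of depth $d$. Put $x$ at a new root, label the edge $\mu$ by $y_\mu$, and attach that tree below it. Then $V$ $\gamma$-shatters a tree of depth $d+1$, which is impossible.
\end{proof}

We fix one such measure for each $(\gamma,V,x)$, and let $\mu_\gamma(\emptyset,x)$ be an arbitrary fixed measure.

\section{Integrating the Dimension over Scales}\label{sec:integral}
The following quantity governs the worst-case regret of a profile.

\begin{definition}[Profile integral]
For a profile $D$, a horizon $T$, and $\rho>0$, let
\[
\Psi_T(D;\rho):=\int_0^\rho\min\left\{T,\sqrt{\frac{T\,D(\gamma)}{\gamma}}\right\}d\gamma,
\qquad\Psi_T(D):=\Psi_T(D;1).
\]
\end{definition}

A dyadic scale $\gamma$ contributes about $\sqrt{\gamma TD(\gamma)}$ to this integral when $D(\gamma)\le\gamma T$. It contributes only $\gamma\sqrt{TD(\gamma)}$ to a Dudley integral. Informally, a gap of $\gamma$ in expected loss can come from a loss of $1$ that occurs with probability $\gamma$, and such a loss has variance about $\gamma$ rather than $\gamma^2$.

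We will work with a dyadic form of $\Psi_T$. Put $F(a,d):=\min\{a,\sqrt{ad}\}$ for $a>0$ and $d\in[0,\infty]$.

\begin{lemma}[Properties of $\Psi_T$]\label{lem:psi}
Let $D$ be a profile, $\rho>0$, and $A_k:=2^{-k}\rho T$ for $k\ge0$.
\begin{itemize}
\item[(i)] $\Psi_T(D)\le\gamma T+2\sqrt{TD(\gamma)}$ for every $\gamma>0$.
\item[(ii)] $\Psi_T(D;\rho)\le\sum_{k\ge0}F\big(A_k,D(2^{-k}\rho)\big)\le2\Psi_T(D;\rho)$.
\item[(iii)] $\sum_{k\ge0}F\big(A_k,\sum_{i=0}^k(i+1)n_{k-i}\big)\le7\sum_{k\ge0}F(A_k,n_k)$ for all $n_0,n_1,\ldots\in[0,\infty]$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:psi}.

\section{Bounding Minimax Expected Regret}\label{sec:main}
We can now state our main result.

\begin{theorem}[Optimal Regret for a Given Profile]\label{thm:main}
Let $C=2\cdot10^4$.
\begin{itemize}
\item[(i)] Every problem with profile $D$ satisfies $\Reg(T)\le C\,\Psi_T(D)$ for all $T\ge1$.
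\item[(ii)] For every finite profile $D$, there is a problem with profile exactly $D$ such that $\Reg(T)\ge\Psi_T(D)/112$ for all $T\ge1$. If the profile is only required to be at most $D$, the loss can be taken $\{0,1\}$-valued.
\item[(iii)] For every finite profile $D$, there is also a problem with profile exactly $D$ such that $\Reg(T)=\sup_{\gamma>0}\gamma\min\{T,D(\gamma)\}$ for all $T\ge1$.
\end{itemize}
\end{theorem}

We have not tried to optimize the constants. Parts (i) and (ii) show that the largest minimax regret among problems with profile $D$ is $\Theta(\Psi_T(D))$, uniformly in $D$ and $T$. By Lemma~\ref{lem:psi}(i), part (i) implies \eqref{eq:old} without its logarithm, up to the constant. For $D(\gamma)=\lfloor\gamma^{-p}\rfloor$, the two terms in the integrand balance at $\gamma\asymp T^{-1/(p+1)}$. This gives the following orders of growth, with constants depending on $p$.

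\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Profile on $(0,1]$ & Bound \eqref{eq:old} & Theorem~\ref{thm:main} (optimal)\\\hline
$d$ (for $d\ln T\le T$) & $\sqrt{dT\ln T}$ & $\sqrt{dT}$\\
$\lfloor\gamma^{-p}\rfloor$, $0<p<1$ & $T^{\frac{p+1}{p+2}}(\ln T)^{\frac1{p+2}}$ & $\sqrt T$\\
$\lfloor\gamma^{-1}\rfloor$ & $T^{2/3}(\ln T)^{1/3}$ & $\sqrt T\,\ln T$\\
$\lfloor\gamma^{-p}\rfloor$, $p>1$ & $T^{\frac{p+1}{p+2}}(\ln T)^{\frac1{p+2}}$ & $T^{\frac p{p+1}}$
\end{tabular}
\end{center}

For $1\le p<2$, the Dudley integral $\sqrt T\int_0^1\sqrt{D(\gamma)}\,d\gamma$ is $O(\sqrt T)$, so it cannot bound the regret for general losses. For the absolute loss, the chaining bounds of \citet{rakhlin15} and \citet{block21} can be smaller than ours. Part (ii) shows that this gain comes from the structure of that loss, and not from the dimension.

Part (iii) concerns the other extreme. The lower bound argument of \citet{rst23} walks down a shattered tree and gives $\Reg(t)\ge\gamma t$ for all $t\le D(\gamma)$. Hence every problem has $\max_{0\le t\le T}\Reg(t)\ge\sup_\gamma\gamma\min\{T,D(\gamma)\}$. They note that their lower bound is attained in an example, and part (iii) shows that it is attained for every finite profile. Parts (ii) and (iii) are proved in Appendix~\ref{app:lower}.

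We derive part (i) from a stronger statement, in which a bound on the comparator's loss removes the coarse scales from the integral.

\begin{theorem}[Small Losses]\label{thm:small}
Consider a problem with profile $D$. Let $T\ge1$, $\delta>0$, and let $\rho>0$ satisfy $D(\rho)\le\rho T$. There is a learner such that, for every stream and every $h^\star\in\Hcal$ with $\sum_{t=1}^T\ell(y_t,h^\star(x_t))\le\rho T$,
\[
\sum_{t=1}^T\ell(y_t,\mu_t)-\sum_{t=1}^T\ell(y_t,h^\star(x_t))\le C\,\Psi_T(D;\rho)+\delta .
\]
\end{theorem}

The learner is built in two steps. We first construct experts at a given resolution, and then aggregate experts of different resolutions.

\paragraph{The experts.}
Fix $\rho>0$, an integer $k\ge0$, and a rate $\lambda\in(0,1/2]$. Put $\varepsilon=2^{-k}\rho$ and assume $D(\varepsilon)<\infty$. For $i=0,\dots,k$, define the scales and weights
\[
\gamma_i:=2^i\varepsilon,\qquad w_i:=\frac{4^{-i}}{\sum_{m=0}^k4^{-m}}\in\Big[\tfrac34\,4^{-i},\ 4^{-i}\Big],
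\]
and let
\begin{equation}\label{eq:B}
B_k:=\sum_{i=0}^k(i+1)D(2^{i-k}\rho)=\sum_{i=0}^k(i+1)D(\gamma_i).
\end{equation}
A \emph{schedule} is a sequence $\omega\in\Omega_k:=\{\circ,0,\dots,k\}^T$. The entry $\omega_t=i$ calls for an update at scale $\gamma_i$ on round $t$, and $\omega_t=\circ$ calls for no update. Each schedule defines an expert through Algorithm~\ref{alg:expert}.

\begin{algorithm}[ht]
\caption{Multiscale Lazy Standard Optimal Algorithm}\label{alg:expert}
\KwIn{$\Hcal$, parameters $\rho$ and $k$, schedule $\omega\in\Omega_k$}
Set $V_0=\Hcal$.

\For{$t=1,\dots,T$}{
Observe $x_t$ and play $\nu_t(\omega)=\sum_{i=0}^kw_i\,\mu_{\gamma_i}(V_{t-1},x_t)$.

Observe $y_t$ and set $u_{t,i}=\ell\big(y_t,\mu_{\gamma_i}(V_{t-1},x_t)\big)$ for $i=0,\dots,k$.

If $\omega_t=\circ$, set $V_t=V_{t-1}$.

If $\omega_t=i$, set $V_t=\{h\in V_{t-1}:\ell(y_t,h(x_t))\le u_{t,i}-\gamma_i\}$.
}
\end{algorithm}

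For a fixed stream, the numbers $u_{t,i}$ are functions of $\omega_{<t}$. So are
\[
g_t(b):=\sum_{i=0}^kw_i(u_{t,i}-\gamma_i-b)_+,\qquad
b_{t,i}:=\begin{cases}(u_{t,i+1}-\gamma_{i+1})_+,&i<k,\\0,&i=k.\end{cases}
\]
The function $g_t$ maps $[0,\infty)$ to $[0,1]$, and it is non-increasing and $1$-Lipschitz. It measures the expert's excess over a comparator with loss $b$, beyond the margins $\gamma_i$. We define a prior $P$ on $\Omega_k$ by
\begin{equation}\label{eq:prior}
P(\omega_t=i\mid\omega_{<t}):=\lambda\,w_i\,g_t(b_{t,i}),\qquad i=0,\dots,k,
\end{equation}
with the remaining mass, which is at least $1/2$, on $\circ$. The prior depends on the stream, but the law of $\omega_{<t}$ depends only on the first $t-1$ examples.

The reason for \eqref{eq:prior} is as follows. If $\gamma_i$ is the coarsest scale at which an update would keep the comparator, then the comparator's loss is at least $b_{t,i}$. So $g_t(b_{t,i})$ is an observable upper bound on the true excess. This lets us pay $O(i+1)$ nats for an update at scale $\gamma_i$, with no dependence on $T$ or $\varepsilon$.

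\begin{lemma}[One-sided Approximation]\label{lem:cover}
Fix a stream and $h^\star\in\Hcal$. Put $\ell^\star_t=\ell(y_t,h^\star(x_t))$ and suppose $\sum_t\ell^\star_t\le\rho T$. There is a distribution $Q$ on $\Omega_k$ for which the quantities
\[
E^+:=\E_{Q}\sum_{t=1}^T\sum_{i=0}^kw_i(u_{t,i}-\ell^\star_t)_+,\qquad
E^-:=\E_{Q}\sum_{t=1}^T\sum_{i=0}^kw_i(\ell^\star_t-u_{t,i})_+
\]
satisfy
\[
E^+\le\frac{B_k}{\lambda}+2\varepsilon T
\qquad\text{and}\qquad
\KL(Q\|P)\le2B_k+8\lambda E^-+10\lambda\varepsilon T .
\]
\end{lemma}

The proof is in Appendix~\ref{app:cover}. The lemma gives no bound on $E^-$, which measures how much the expert's components beat $h^\star$. The aggregation rule is designed to cancel this term.

\paragraph{The aggregation rule.}
Fix $J\ge1$ and set
\begin{equation}\label{eq:eta}
\eta_j:=\frac{2^{j-1}}{20(2^J-1)}\quad(j=0,\dots,J),\qquad\text{so that}\qquad\eta_{j+1}=2\eta_j,\quad\sum_{j=1}^J20\eta_j=1 .
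\end{equation}
For each level $j\in[J]$, take a family of experts as above, with its own parameters $k$ and $\lambda$. Denote its schedules by $\Omega^j$, its prior by $P_j$, its predictions by $\nu^j_t(\omega)$, and its losses by $e^j_t(\omega):=\ell(y_t,\nu^j_t(\omega))$.

A \emph{node} of depth $j$ is a tuple $v=(\omega^1,\dots,\omega^j)\in\Omega^1\times\dots\times\Omega^j$. For $j<J$, its children are the tuples $v\omega$ with $\omega\in\Omega^{j+1}$. The root is the empty tuple. On round $t$, node $v$ has the surrogate loss
\[
\phi^v_t(a):=a+\eta_j\big(a-e^j_t(\omega^j)\big)^2,\qquad a\in[0,1],
\]
where $e^0_t:=0$ at the root. In Algorithm~\ref{alg:chain}, each internal node runs exponential weights over its children with this surrogate.

\begin{algorithm}[ht]
\caption{Chained Exponential Weights}\label{alg:chain}
\KwIn{Expert families $(\Omega^j,P_j,\nu^j)$ for $j\in[J]$}
\For{$t=1,\dots,T$}{
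Observe $x_t$. At each leaf $v=(\omega^1,\dots,\omega^J)$, set $\mu^v_t=\sum_{j=1}^J20\eta_j\,\nu^j_t(\omega^j)$.

For $j=J-1,\dots,0$ and each node $v$ of depth $j$, set
\[
\mu^v_t=\sum_{\omega\in\Omega^{j+1}}\pi^v_t(\omega)\,\mu^{v\omega}_t,\qquad
\pi^v_t(\omega)\propto P_{j+1}(\omega)\exp\Big(-\eta_j\sum_{s<t}\phi^v_s(a^{v\omega}_s)\Big).
\]

Play $\mu_t=\mu^{\emptyset}_t$.

Observe $y_t$ and set $a^v_t=\ell(y_t,\mu^v_t)$ at every node $v$.
}
\end{algorithm}

Algorithm~\ref{alg:chain} is a valid learner, even though the priors depend on the stream. Indeed, $\mu^v_t$ is determined by the first $t-1$ examples, by $x_t$, and by the first $t-1$ entries of the schedules in $v$. This follows by induction on $t$ and, within a round, from the leaves to the root. In the sum defining $\mu^v_t$, both $\mu^{v\omega}_t$ and the exponential factor depend on $\omega$ only through $\omega_{<t}$. So only the law of $\omega_{<t}$ under $P_{j+1}$ enters, and this law is known before round $t$. All mixtures are finite, but we make no claim of computational efficiency.

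\begin{lemma}[Chained Aggregation]\label{lem:chain}
For every stream, all $\ell^\star_1,\dots,\ell^\star_T\in[0,1]$, and all distributions $Q_j$ on $\Omega^j$, Algorithm~\ref{alg:chain} satisfies
\[
\sum_{t=1}^T\big(\ell(y_t,\mu_t)-\ell^\star_t\big)\le\eta_1\sum_{t=1}^T\ell^\star_t+\sum_{j=1}^J\left[\frac{2\KL(Q_j\|P_j)}{\eta_j}+\eta_j\,\E_{Q_j}\sum_{t=1}^T\Big(4|e^j_t-\ell^\star_t|+20(e^j_t-\ell^\star_t)\Big)\right].
\]
\end{lemma}

The proof is in Appendix~\ref{app:chain}. The signed term $20(e^j_t-\ell^\star_t)$ appears because every leaf puts weight $20\eta_j$ on its expert of level $j$. As a result, rounds on which that expert beats the comparator lower the bound.

\subsection{Proof of the Upper Bounds in Theorems \ref{thm:main} and \ref{thm:small}}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $A_k=2^{-k}\rho T$, and define $B_k\in[0,\infty]$ by \eqref{eq:B} for every $k\ge0$. The sequence $B_k$ is non-decreasing, and $B_0=D(\rho)\le A_0$. Fix $\xi\in(0,A_0]$ and put
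\[
r_k:=\sqrt{\max\{B_k,\xi\}/A_k}\in(0,\infty].
\]
Then $r_0\le1$, and $r_k$ is non-decreasing and tends to infinity.

\emph{Choice of parameters.} Let $J$ be the smallest positive integer for which $\eta_1\le r_0$ in \eqref{eq:eta}. If $J=1$, then $\eta_1=1/20\ge r_0/20$. If $J>1$, then $\eta_1>r_0/3$ by minimality, because $2^J-1\le3(2^{J-1}-1)$. In both cases,
\begin{equation}\label{eq:eta1}
r_0/20\le\eta_1\le r_0 .
\end{equation}
For $j\in[J]$, let $k_j=0$ if $\eta_j<r_0$. Otherwise, let $k_j$ be the largest $k$ with $r_k\le\eta_j$. In either case $B_{k_j}$ is finite, and hence so is $D(2^{-k_j}\rho)$. Our learner is Algorithm~\ref{alg:chain}, where level $j$ uses the experts with $k=k_j$ and $\lambda=\eta_j^2$.

\emph{The cost of one level.} Fix a stream and a hypothesis $h^\star$ whose losses $\ell^\star_t$ sum to at most $\rho T=A_0$. Let $Q_j$, $E^+_j$, and $E^-_j$ be given by Lemma~\ref{lem:cover} at level $j$, where $\varepsilon T=A_{k_j}$. An expert's loss on round $t$ is $\sum_iw_iu_{t,i}$, so
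\[
\E_{Q_j}\sum_t(e^j_t-\ell^\star_t)=E^+_j-E^-_j,\qquad
\E_{Q_j}\sum_t|e^j_t-\ell^\star_t|\le E^+_j+E^-_j .
\]
The $j$th bracket in Lemma~\ref{lem:chain} is therefore at most
\[
\Big(\frac{4B_{k_j}}{\eta_j}+16\eta_jE^-_j+20\eta_jA_{k_j}\Big)+\Big(24\eta_jE^+_j-16\eta_jE^-_j\Big).
\]
The terms in $E^-_j$ cancel. Since $E^+_j\le B_{k_j}/\eta_j^2+2A_{k_j}$, we obtain
\begin{equation}\label{eq:levels}
\sum_{t=1}^T\big(\ell(y_t,\mu_t)-\ell^\star_t\big)\le\eta_1A_0+\sum_{j=1}^J\Big(\frac{28B_{k_j}}{\eta_j}+68\,\eta_jA_{k_j}\Big).
\end{equation}

\emph{Summing over levels.} Over the levels with $\eta_j<r_0$, we have $\sum\eta_j\le2r_0$ and, by \eqref{eq:eta1}, $\sum1/\eta_j\le2/\eta_1\le40/r_0$. Also $B_0\le r_0^2A_0$. These levels and the term $\eta_1A_0$ thus contribute at most
\[
(1120+136+1)\,r_0A_0=1257\,A_0\min\{1,r_0\}
\]
to \eqref{eq:levels}. Every other level satisfies $r_k\le\eta_j<r_{k+1}$ with $k=k_j$. Then $B_k\le\eta_j^2A_k$, so the level contributes at most $96\eta_jA_k=192\eta_jA_{k+1}$. For a fixed $k$, the rates of these levels sum to at most $2\min\{1,r_{k+1}\}$. Hence the right side of \eqref{eq:levels} is at most
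\[
1257\sum_{k\ge0}A_k\min\{1,r_k\}\le1257\sum_{k\ge0}\Big(F(A_k,B_k)+\sqrt{A_k\xi}\Big)\le1257\Big(14\,\Psi_T(D;\rho)+4\sqrt{A_0\xi}\Big).
\]
The last step uses Lemma~\ref{lem:psi}(iii) with $n_k=D(2^{-k}\rho)$, followed by Lemma~\ref{lem:psi}(ii). Since $1257\cdot14\le C$, taking $\xi$ small enough proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Theorem~\ref{thm:small} with $\rho=2$. We have $D(2)=0$, every hypothesis has total loss at most $2T$, and $\Psi_T(D;2)=\Psi_T(D)$. So $\Reg(T)\le C\Psi_T(D)+\delta$ for every $\delta>0$.
\end{proof}

\section{Problems of Bounded Dimension}\label{sec:bounded}
In several standard settings, the SMdim stays bounded as $\gamma\to0$. Our bounds then take a familiar form.

\begin{corollary}[Bounded Dimension]\label{cor:bounded}
Suppose that $\SM_\gamma(\Hcal)\le d$ for all $\gamma>0$, where $d\ge1$. Then $\Reg(T)\le2C\sqrt{dT}$. Moreover, for every $T$ and $L\ge0$, some learner has regret at most $(2C+1)(\sqrt{dL}+d)$ against every hypothesis whose total loss is at most $L$.
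\end{corollary}
\begin{proof}
We have $\Psi_T(D;\rho)\le\int_0^\rho\sqrt{Td/\gamma}\,d\gamma=2\sqrt{d\rho T}$. The first claim follows from Theorem~\ref{thm:main}(i). For the second, use Theorem~\ref{thm:small} with $\rho=(L+d)/T$ and $\delta=d$.
\end{proof}

By \citet[Theorem 1]{rst23} and monotonicity in $\gamma$, the corollary applies in the following cases.
\begin{itemize}
\item[(i)] In multiclass classification, $\SM_\gamma$ equals the Littlestone dimension for $\gamma\le1/2$. Here the first claim is the theorem of \citet{ab26}. The second extends the order of the binary small-loss bound of \citet{filmus23} to arbitrary label spaces.
\item[(ii)] In classification with lists of size $k$, $\SM_\gamma$ equals the $(k+1)$-Littlestone dimension $\mathtt L_{k+1}(\Hcal)$ for $\gamma\le1/(k+1)$. So the regret is $O(\sqrt{\mathtt L_{k+1}(\Hcal)\,T})$, with a constant independent of $k$ and $|\Ycal|$.
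\item[(iii)] Under set-valued feedback, $\SM_\gamma$ equals the Measure shattering dimension. This is at most the Set Littlestone dimension $\mathtt{SL}(\Hcal)$ \citep{rst24}, so the regret is $O(\sqrt{\mathtt{SL}(\Hcal)\,T})$.
\end{itemize}
Every $\{0,1\}$-valued loss is an instance of set-valued feedback, since a label $y$ can be identified with the set $\{z:\ell(y,z)=0\}$. Theorem~\ref{thm:main} therefore also gives the optimal regret bound in terms of the Measure shattering dimension, whether or not that dimension is bounded.

Our lower bound chooses the loss to suit the profile. For a fixed loss, the worst-case regret can be smaller, as it is for the absolute loss. We leave the following question open.
\begin{center}
For which losses does a Dudley integral of the SMdim bound the regret of every class?
\end{center}

\newpage
\appendix

\section{Proof of Lemma \ref{lem:psi}}\label{app:psi}
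Write $\psi(\gamma)=\min\{T,\sqrt{TD(\gamma)/\gamma}\}$. This function is non-increasing.

For (i), the case $\gamma>1$ holds because $\Psi_T(D)\le T$. For $\gamma\le1$, use $\psi\le T$ on $(0,\gamma]$ and $\psi(\beta)\le\sqrt{TD(\gamma)/\beta}$ for $\beta\in[\gamma,1]$.

For (ii), put $\varepsilon_k=2^{-k}\rho$. Then $F(A_k,D(\varepsilon_k))=\varepsilon_k\psi(\varepsilon_k)$, and
\[
\int_{\varepsilon_k}^{2\varepsilon_k}\psi\le\varepsilon_k\psi(\varepsilon_k)\le2\int_{\varepsilon_k/2}^{\varepsilon_k}\psi .
\]
Summing over $k\ge0$ gives both inequalities.

For (iii), note that $F(a,\cdot)$ is subadditive. Since $A_k=2^{-i}A_{k-i}$ and $2^{-i}\le\sqrt{(i+1)2^{-i}}$, we have
\[
F\big(A_k,(i+1)n_{k-i}\big)\le\sqrt{(i+1)2^{-i}}\;F(A_{k-i},n_{k-i}).
\]
It remains to sum over $0\le i\le k$. With $x=2^{-1/2}$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\ge0}\sqrt{i+1}\,x^i\le\Big(\sum_{i\ge0}x^i\Big)^{1/2}\Big(\sum_{i\ge0}(i+1)x^i\Big)^{1/2}=(1-x)^{-3/2}<7,
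\]
which proves the claim. \qed

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\emph{Definition of $Q$.} Given $\omega_{<t}$, call an index $i$ \emph{valid} if $\ell^\star_t\le u_{t,i}-\gamma_i$. Put $q_t:=\lambda g_t(\ell^\star_t)\le1/2$. If no index is valid, then $q_t=0$, and $Q$ sets $\omega_t=\circ$. Otherwise, let $I_t$ be the largest valid index. Then $Q$ sets $\omega_t=I_t$ with probability $q_t$ and $\omega_t=\circ$ with probability $1-q_t$.

Under $Q$, every update keeps $h^\star$ in the version space, which is therefore never empty. By Lemma~\ref{lem:step}, an update with index $i$ lowers $\SM_{\gamma_i}$ of the version space by at least one, and no update raises it. So the number $N_i$ of rounds with $\omega_t=i$ satisfies
\begin{equation}\label{eq:count}
N_i\le D(\gamma_i)\qquad Q\text{-almost surely}.
\end{equation}

\emph{The bound on $E^+$.} By \eqref{eq:count},
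\[
\lambda\,\E_Q\sum_tg_t(\ell^\star_t)=\E_Q\sum_tq_t=\E_Q\sum_iN_i\le B_k .
\]
Since $w_i\gamma_i\le2^{-i}\varepsilon$, we also have $\sum_iw_i(u_{t,i}-\ell^\star_t)_+\le g_t(\ell^\star_t)+2\varepsilon$. Together these give $E^+\le B_k/\lambda+2\varepsilon T$.

\emph{The bound on the relative entropy.} Fix $\omega_{<t}$, and write $p_{t,i}=\lambda w_ig_t(b_{t,i})$ and $p_t=\sum_ip_{t,i}\le1/2$. The relative entropy between the conditional laws of $\omega_t$ under $Q$ and $P$ is
\begin{equation}\label{eq:onestepKL}
q_t\ln\frac{q_t}{p_{t,I_t}}+(1-q_t)\ln\frac{1-q_t}{1-p_t},
\end{equation}
where the first term is read as $0$ when $q_t=0$. By the chain rule, $\KL(Q\|P)$ is the $Q$-expectation of the sum of \eqref{eq:onestepKL} over $t$.

Consider the first term, and suppose $q_t>0$. We claim that $\ell^\star_t\ge b_{t,I_t}$. If $I_t=k$, this says $\ell^\star_t\ge0$. If $I_t<k$, it holds because $I_t+1$ is not valid and $\ell^\star_t\ge0$. As $g_t$ is non-increasing, it follows that $p_{t,I_t}\ge w_{I_t}q_t>0$. The first term is thus at most $q_t\ln(1/w_{I_t})$. Now $\ln(1/w_i)\le\ln(4/3)+i\ln4\le2(i+1)$. By \eqref{eq:count}, the first terms have total expectation at most
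\begin{equation}\label{eq:first}
\E_Q\sum_{i=0}^kN_i\ln(1/w_i)\le2B_k .
\end{equation}

For the second term, $\ln x\le x-1$ and $p_t\le1/2$ give the upper bound $(1-q_t)\frac{p_t-q_t}{1-p_t}\le2(p_t-q_t)_+$. Since the weights sum to one and $g_t$ is non-increasing and $1$-Lipschitz,
\[
p_t-q_t=\lambda\sum_{i=0}^kw_i\big(g_t(b_{t,i})-g_t(\ell^\star_t)\big)\le\lambda\sum_{i=0}^kw_i(\ell^\star_t-b_{t,i})_+ .
\]
For $i<k$, we have $w_i=4w_{i+1}$ and $(\ell^\star_t-b_{t,i})_+\le(\ell^\star_t-u_{t,i+1})_++\gamma_{i+1}$. Moreover $\sum_{i\ge1}w_i\gamma_i\le\varepsilon$. Therefore
\[
(p_t-q_t)_+\le\lambda\Big(4\sum_{i=0}^kw_i(\ell^\star_t-u_{t,i})_++4\varepsilon+w_k\ell^\star_t\Big).
\]
Finally, $w_k\sum_t\ell^\star_t\le4^{-k}\rho T\le\varepsilon T$. So the second terms have total expectation at most $8\lambda E^-+10\lambda\varepsilon T$. Adding \eqref{eq:first} finishes the proof. \qed

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
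Fix the stream. We may assume that every $\KL(Q_j\|P_j)$ is finite. Write $\Phi(v):=\sum_t\phi^v_t(a^v_t)$ for the total surrogate loss of node $v$.

\emph{One node.} Let $v$ have depth $j<J$, and abbreviate $\phi=\phi^v_t$. On $[0,1]$ we have $\phi''=2\eta_j$ and $|\phi'|\le1+2\eta_j\le1.1$. Hence
\[
(e^{-\eta_j\phi})''=\eta_j^2\big((\phi')^2-2\big)e^{-\eta_j\phi}\le0 .
\]
We can therefore follow the usual analysis of exponential weights for exp-concave losses \citep[Chapter 3]{cesa06}. Let
\[
W_t=\sum_{\omega\in\Omega^{j+1}}P_{j+1}(\omega)\exp\Big(-\eta_j\sum_{s\le t}\phi^v_s(a^{v\omega}_s)\Big),\qquad W_0=1 .
\]
The loss is affine in the measure, so $a^v_t=\sum_\omega\pi^v_t(\omega)a^{v\omega}_t$. By concavity,
\[
\frac{W_t}{W_{t-1}}=\sum_\omega\pi^v_t(\omega)e^{-\eta_j\phi^v_t(a^{v\omega}_t)}\le e^{-\eta_j\phi^v_t(a^v_t)} .
\]
Thus $\eta_j\Phi(v)\le-\ln W_T$. Jensen's inequality gives $-\ln\E_Pe^{-X}\le\E_QX+\KL(Q\|P)$ for any function $X$ on a finite set. So
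\begin{equation}\label{eq:node}
\Phi(v)\le\E_{\omega\sim Q_{j+1}}\sum_t\phi^v_t(a^{v\omega}_t)+\frac{\KL(Q_{j+1}\|P_{j+1})}{\eta_j}.
\end{equation}

\emph{From a node to its children.} Using $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ and $2\eta_j=\eta_{j+1}$, we get
\[
\phi^v_t(a)\le\phi^{v\omega}_t(a)+\eta_{j+1}\big(e^{j+1}_t(\omega)-e^j_t(\omega^j)\big)^2\qquad\text{for all }a .
\]
Substituting this in \eqref{eq:node} yields
\[
\Phi(v)\le\E_{\omega\sim Q_{j+1}}\Big[\Phi(v\omega)+\eta_{j+1}\sum_t\big(e^{j+1}_t(\omega)-e^j_t(\omega^j)\big)^2\Big]+\frac{2\KL(Q_{j+1}\|P_{j+1})}{\eta_{j+1}} .
\]
We iterate this inequality from the root to the leaves. At the root, $\sum_t\ell(y_t,\mu_t)\le\Phi(\emptyset)$. At a leaf, the loss on round $t$ is $\bar e_t:=\sum_{j=1}^J20\eta_je^j_t$. Taking the expectation over a leaf drawn from $Q_1\otimes\dots\otimes Q_J$, we obtain
\begin{equation}\label{eq:unrolled}
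\sum_t\ell(y_t,\mu_t)\le\sum_{j=1}^J\frac{2\KL(Q_j\|P_j)}{\eta_j}+\E\sum_t\Big[\bar e_t+\eta_J(\bar e_t-e^J_t)^2+\sum_{j=1}^J\eta_j(e^j_t-e^{j-1}_t)^2\Big].
\end{equation}

\emph{The quadratic terms.} Fix $t$ and put $\Delta_j=|e^j_t-\ell^\star_t|$, so that $\Delta_0=\ell^\star_t$. All losses lie in $[0,1]$. Hence
\[
(e^j_t-e^{j-1}_t)^2\le\Delta_j+\Delta_{j-1},\qquad(\bar e_t-e^J_t)^2\le\Delta_J+\sum_{j=1}^J20\eta_j\Delta_j .
\]
Since $\eta_{j+1}=2\eta_j$ and $20\eta_J\le1$, the quadratic terms for round $t$ in \eqref{eq:unrolled} sum to at most $\eta_1\ell^\star_t+4\sum_{j=1}^J\eta_j\Delta_j$. Also $\bar e_t-\ell^\star_t=\sum_{j=1}^J20\eta_j(e^j_t-\ell^\star_t)$. Subtracting $\sum_t\ell^\star_t$ from both sides of \eqref{eq:unrolled} now gives the lemma. \qed

\section{Proof of Parts (ii) and (iii) of Theorem \ref{thm:main}}\label{app:lower}
Fix a finite profile $D$. In all the problems below, $\Xcal$ is a single point, so a hypothesis is an element of $\Zcal$. Say that $h$ \emph{$\gamma$-beats} a learner on round $t$ if $\ell(y_t,h)\le\ell(y_t,\mu_t)-\gamma$. We bound dimensions using the following fact.
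\begin{itemize}
\item[($*$)] Suppose there is a learner such that, on every stream, no hypothesis $\gamma$-beats it on all of the first $n+1$ rounds. Then $\SM_\gamma(\Hcal)\le n$.
\end{itemize}
Indeed, given a $\gamma$-shattered tree of depth greater than $n$, follow the path formed by the learner's measures and feed it the labels on that path. The witness of the path $\gamma$-beats the learner on every round.

\subsection{A hard problem with profile at most $D$}\label{app:hard}
Let $n_0=D(1)$ and $n_k=D(2^{-k})-D(2^{-k+1})$ for $k\ge1$. Take disjoint sets $G_k$ with $|G_k|=n_k$, and let $G=\bigcup_kG_k$. The label space is the disjoint union
\[
\Ycal_1=(G\times\{0,1\})\sqcup\mathbb T,\qquad\mathbb T=\mathbb R/\mathbb Z .
\]
Define a distribution $\tau$ on $\Ycal_1$ as follows. Each label $(i,s)$ with $i\in G_k$ has mass $2^{-k}/(8n_k)$. These atoms have total mass at most $1/2$, and the remaining mass is spread uniformly on $\mathbb T$. Let $m=\tau(G\times\{0\})$.

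A prediction is a triple $z=(U,\theta,r)$, where $U\subseteq G\times\{0,1\}$, $\theta\in\mathbb T$, and $r\in[0,1]$. It has loss $1$ on $U$ and on the arc $[\theta,\theta+r)$, and loss $0$ elsewhere. Let $\Zcal_1$ be the set of triples that satisfy
\begin{equation}\label{eq:budget}
\E_{y\sim\tau}\,\ell(y,z)\ge m .
\end{equation}
We give $\Zcal_1$ the Borel $\sigma$-algebra inherited from $\{0,1\}^{G\times\{0,1\}}\times\mathbb T\times[0,1]$, so that $\ell$ is jointly measurable. The class $\Hcal_1$ consists of
\[
h_b=\big(\{(i,s):s\ne b_i\},0,0\big),\qquad b\in\{0,1\}^G .
\]
Each $h_b$ satisfies \eqref{eq:budget} with equality.

\emph{The profile is at most $D$.} Let $\gamma\in(2^{-j-1},2^{-j}]$ with $j\ge0$, and put $G_{\le j}=G_0\cup\dots\cup G_j$. Consider a learner that keeps a guess $\hat b_i$, initially $0$, for each $i\in G_{\le j}$. It sets $\hat b_i=s$ whenever it sees the label $(i,s)$. On each round it plays
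\[
U=\{(i,s):i\in G_{\le j},\ s\ne\hat b_i\},\qquad r=2^{-j-2},\qquad\theta\text{ uniform on }\mathbb T .
\]
These predictions belong to $\Zcal_1$. Indeed, $\tau(U)\ge m-\sum_{k>j}2^{-k}/8=m-2^{-j}/8$, and the arc has mass at least $r/2=2^{-j}/8$.

The learner's expected loss is $r<\gamma$ on labels in $\mathbb T$, and it is $0$ on atoms outside $U$. So $h_b$ can $\gamma$-beat it only on a label $(i,s)$ with $i\in G_{\le j}$ and $\hat b_i\ne s=b_i$. After such a round, $\hat b_i=b_i$. Thus an initial run of such rounds uses each $i\in G_{\le j}$ at most once. By ($*$),
\[
\SM_\gamma(\Hcal_1)\le|G_{\le j}|=D(2^{-j})\le D(\gamma).
\]

\emph{The regret is large.} For a stream of $T$ labels, let $N_{i,s}$ be the number of occurrences of $(i,s)$. The best hypothesis has loss
\[
L^\star=\sum_{i\in G}\min\{N_{i,0},N_{i,1}\}=\frac12\sum_{i\in G}\big(N_{i,0}+N_{i,1}-|N_{i,0}-N_{i,1}|\big).
\]
Let $M_t(y_{\le t})$ be the expectation of $L^\star$ when the labels after round $t$ are drawn independently from $\tau$. Fix any learner and any history $y_{<t}$. By \eqref{eq:budget} and Fubini's theorem,
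\[
\E_{y\sim\tau}\big[\ell(y,\mu_t)-M_t(y_{<t},y)\big]\ge m-M_{t-1}(y_{<t}).
\]
Choose a label $y_t$ at which the bracket is at least its mean. Summing over $t$, we get a stream on which the regret is at least
\[
mT-M_0=\frac12\sum_{i\in G}\E|S_i|,\qquad S_i:=N_{i,0}-N_{i,1},
\]
where the expectation is over $T$ independent labels from $\tau$.

Let $i\in G_k$, $A_k=2^{-k}T$, and $v=A_k/(4n_k)$. The variable $S_i$ is a sum of $T$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $v/T$. So $\E S_i^2=v$ and $\E S_i^4\le v+3v^2$. H\"older's inequality gives
\[
\E|S_i|\ge\frac{(\E S_i^2)^{3/2}}{(\E S_i^4)^{1/2}}\ge\frac{v}{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.
\]
The indices in $G_k$ therefore contribute at least $\frac14\min\{A_k/4,\sqrt{A_kn_k}/2\}\ge F(A_k,n_k)/16$ to the regret. Since $D(2^{-k})=n_0+\dots+n_k$, parts (iii) and (ii) of Lemma~\ref{lem:psi} with $\rho=1$ give
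\[
\Reg(T)\ge\frac1{16}\sum_{k\ge0}F(A_k,n_k)\ge\frac1{112}\sum_{k\ge0}F\big(A_k,D(2^{-k})\big)\ge\frac{\Psi_T(D)}{112}.
\]
This proves the claim about $\{0,1\}$-valued losses in part (ii).

\subsection{An easy problem with profile exactly $D$}\label{app:easy}
Let $\Ycal_2=[0,1]$. Let $\Zcal_2$ be the set of functions $z:\Ycal_2\to[0,1]$ that equal $1$ outside a finite set, with the $\sigma$-algebra generated by the evaluation maps. Put $\ell(y,z)=z(y)$ and
\[
\Hcal_2=\big\{h_{\beta,S}:=1-\beta\,\one_S\ :\ \beta\in(0,1],\ S\subset\Ycal_2,\ |S|\le D(\beta)\big\}.
\]

Consider the learner that plays the function equal to $0$ on the labels seen so far and $1$ elsewhere. Its loss exceeds that of $h_{\beta,S}$ only when a label in $S$ appears for the first time, and then by exactly $\beta$. Hence $\Reg(T)\le\sup_\beta\beta\min\{T,D(\beta)\}$. Also, $h_{\beta,S}$ can $\gamma$-beat this learner only if $\beta\ge\gamma$, and then on at most $D(\beta)\le D(\gamma)$ rounds. By ($*$), $\SM_\gamma(\Hcal_2)\le D(\gamma)$.

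For the reverse inequalities, we claim that every $\mu\in\Pi(\Zcal_2)$ has a label $y_\mu$ with $\ell(y_\mu,\mu)=1$. Otherwise $\mu\{z:z(y)<1\}>0$ for every $y$. As $\Ycal_2$ is uncountable, there are then $\alpha>0$ and distinct labels $y^1,y^2,\dots$ for which these probabilities are all at least $\alpha$. So, with probability at least $\alpha$, we have $z(y^n)<1$ for infinitely many $n$. No element of $\Zcal_2$ has this property, and the claim follows.

Now answer each measure $\mu$ with $y_\mu$, so that the learner loses $1$ on every round. For $\gamma\in(0,1]$ and $n\le D(\gamma)$, let $S$ be the set of the first $n$ labels. Then $h_{\gamma,S}$ has loss $1-\gamma$ on the first $n$ rounds and at most $1$ afterwards. Taking $n=D(\gamma)$ shows that $\SM_\gamma(\Hcal_2)\ge D(\gamma)$. Taking $n=\min\{T,D(\gamma)\}$ shows that $\Reg(T)\ge\gamma\min\{T,D(\gamma)\}$. This proves part (iii).

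\subsection{A hard problem with profile exactly $D$}
For $c\in\{1,2\}$, the space $\Zcal_c$ contains a prediction $\bar z_c$ whose loss is $1$ on every label. Define
\[
\Ycal=\Ycal_1\sqcup\Ycal_2,\qquad\Zcal=\Zcal_1\times\Zcal_2,\qquad\Hcal=(\Hcal_1\times\{\bar z_2\})\cup(\{\bar z_1\}\times\Hcal_2),
\]
with the product $\sigma$-algebra, and let $\ell(y,(z_1,z_2))=\ell(y,z_c)$ for $y\in\Ycal_c$.

Fix $\gamma\in(0,1]$. Run the learners of Appendices~\ref{app:hard} and~\ref{app:easy} in the two coordinates, each on its own labels. A hypothesis that comes from $\Hcal_c$ can $\gamma$-beat this learner only on labels in $\Ycal_c$. So an initial run of such rounds is a run in problem $c$, and it has length at most $D(\gamma)$. By ($*$), $\SM_\gamma(\Hcal)\le D(\gamma)$. Answering each measure with the label $y_\mu$ of its second marginal shows, as in Appendix~\ref{app:easy}, that $\SM_\gamma(\Hcal)\ge D(\gamma)$.

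Finally, on streams with labels in $\Ycal_1$, the first marginal of any learner is a learner for the problem of Appendix~\ref{app:hard} with the same losses, and the best hypothesis in $\Hcal$ has loss at most $L^\star$. Hence $\Reg(T)\ge\Psi_T(D)/112$ for every $T$, which proves part (ii). \qed

\end{document}
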